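# The Minimax Rate for a Single-Index Risk Score Shared by Many Small Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a logistic model in which $K$ independent populations, each of fixed size $n$, share one risk score, an unknown increasing function of a linear index. Every population has its own intercept and its own nonnegative slope, and these may depend on its covariates in an arbitrary way. We determine the minimax rate for estimating the index weights as $K\to\infty$. We assume that the covariates have a density bounded above and below on a cube, and that the parameters are bounded, with the conditional mean of each slope bounded away from zero. The unknown function has four bounded derivatives, the first bounded away from zero. For $n\ge4$ the rate is $K^{-(M-1)/(2M+n-3)}$, where $M=\binom{n}{\lfloor n/2\rfloor}$. It is $K^{-1/3}$ for $n=2$ and $(K\log K)^{-1/3}$ for $n=3$. Thus the root-$K$ rate is unattainable at every population size, although the exponent approaches $1/2$ exponentially fast in $n$. Knowing the function does not improve the rate. For $n\ge4$ our estimator, built from divided differences and splines, is asymptotically normal after undersmoothing.

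**Some Key Words:** Divided differences; Fixed effects; Incidental parameters; Logistic regression; Minimax rate; Single-index models; Splines.

**Short title:** Risk Scores from Many Small Populations

## 1 Introduction

We find the best rate at which the weights of a risk score can be estimated when the score is shared by many small populations, each with its own calibration.

The question arises from the construction of dietary scores. Ma et al. (2017) replaced the equal weights of the Healthy Eating Index by weights learned from disease outcomes. In the basic form of their model, individual $i$ in population $k$ has component scores $(X_{ik0},X_{ik})$ and a binary response $Y_{ik}$, with risk

$$H\{\beta_{0k}+\beta_{1k}\,m(X_{ik0}+X_{ik}^{\rm T}\alpha)\}, \tag{1}$$

where $H$ is the logistic distribution function. The weights $\alpha$ and the function $m$ define the score and are common to all populations. The coefficients $(\beta_{0k},\beta_{1k})$ calibrate it. Their theory treats a fixed number $K$ of large populations, and they recommend building the score from as many populations and diseases as possible.

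That advice leads to a different regime. Baseline risk and susceptibility vary between clinics, neighborhoods and families. If these units are the populations, then $K$ is large, the size $n$ of each is small, and the coefficients are incidental parameters in the sense of Neyman and Scott (1948). For linear $m$, (1) is also the fixed-effects logit panel model with a separate error scale for each unit.

If $m$ is linear and the slopes are equal, conditioning on the number of cases removes the intercepts and gives root-$K$ estimation (Andersen, 1970; Chamberlain, 1980). Unequal slopes defeat this device. The sufficient statistic for $\beta_{1k}$ is the sum of the scores of the cases. It depends on $\alpha$, and with continuous covariates it determines the whole response vector.

The conditional maximum score estimator of Manski (1987) still applies, and has the cube-root rate (Kim and Pollard, 1990; Seo and Otsu, 2018). Smoothed versions are faster (Horowitz, 1992; Charlier et al., 1995), but require the response probabilities, averaged over the coefficients, to be smooth in the covariates. Projected scores and recent higher-order corrections reduce incidental parameter bias as $n$ grows (Waterman and Lindsay, 1996; Dhaene and Weidner, 2023; Bonhomme et al., 2024; Beyhum et al., 2026). To our knowledge, for fixed $n$ and unrestricted dependence of the coefficients on the covariates, no rate faster than $K^{-1/3}$ was known in (1), and the optimal rate was open.

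We settle this for every $n\ge2$. Assume continuous covariates with a density bounded above and below, bounded parameters, nonnegative slopes with conditional mean bounded away from zero, and a smooth $m$ with derivative bounded away from zero. With $M=\binom{n}{\lfloor n/2\rfloor}$, the minimax rate for $\alpha$ is

$$r_K=\begin{cases}K^{-1/3}, & n=2,\\ (K\log K)^{-1/3}, & n=3,\\ K^{-(M-1)/(2M+n-3)}, & n\ge4.\end{cases} \tag{2}$$

The lower bound holds when $m$ is known. The upper bound holds when $m$ is unknown and has four bounded derivatives, however large $n$ is. Table 1 lists some exponents.

| $n$ | 4 | 5 | 6 | 7 | 8 | 10 | 12 |
|---|---|---|---|---|---|---|---|
| $M$ | 6 | 10 | 20 | 35 | 70 | 252 | 924 |
| Exponent | 5/13 | 9/22 | 19/43 | 17/37 | 69/145 | 251/511 | 923/1857 |
| Decimal | 0.385 | 0.409 | 0.442 | 0.459 | 0.476 | 0.491 | 0.497 |

Table 1: The exponent of $1/K$ in (2). It falls short of $1/2$ by $(n-1)/\{2(2M+n-3)\}$.

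Section 2 presents the model and the contrast on which the method rests. Section 3 gives the estimator for $n\ge4$, its limiting distribution, and the lower bound. Section 4 treats $n=2,3$, multiple diseases and categorical covariates. Regularity conditions and proofs are in the Appendix.

## 2 A Single-Index Model for Many Populations

### 2.1 Model

There are $k=1,\ldots,K$ independent populations, each with individuals $i=1,\ldots,n$. Both $n$ and the dimension $J\ge1$ of $X_{ik}$ are fixed. Write $\mathbb X_k$ for the array of all component scores in population $k$, and put

$$Y_k=(Y_{1k},\ldots,Y_{nk})^{\rm T},\qquad U_{ik}(\alpha)=X_{ik0}+X_{ik}^{\rm T}\alpha .$$

Given $\mathbb X_k$ and $\beta_k=(\beta_{0k},\beta_{1k})$, the responses are independent with probabilities (1). The weight of $X_{ik0}$ is one. The location and scale of $m$ can be absorbed by the coefficients, and we need not fix them.

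Conditions (C1)–(C3) in Appendix A.2 make the assumptions of Section 1 precise. They confine $\alpha$ to a ball $\mathcal A$ and $m$ to a smoothness class $\mathcal M$. Let $\mathcal P$ be the class of distributions that satisfy them.

**Remark 1** Apart from the bounds in (C3), the conditional law of $\beta_k$ given $\mathbb X_k$ is arbitrary and may change with $k$. This is the usual fixed-effects formulation. It covers unknown constants, and it allows families with different diets to differ systematically in baseline risk and susceptibility. The known sign of the slopes expresses the requirement, also imposed in the data analysis of Ma et al. (2017), that a better diet should not raise risk.

### 2.2 A Contrast That Nearly Removes the Coefficients

Let $n\ge4$ and $n_0=\lfloor n/2\rfloor$. Let $\mathcal Y=\{y^1,\ldots,y^M\}$ be the set of binary $n$-vectors with $n_0$ ones. For $z\in\mathbb R^n$ put $s_l=z^{\rm T}y^l$, and define

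$$\psi(y^l;z)=(-1)^{M-l}\prod_{a<b,\ a\ne l,\ b\ne l}(s_b-s_a),\qquad \kappa(z)=\sum_{y\in\mathcal Y}\psi(y;z)\,y .$$

Set $\psi(y;z)=0$ for $y\notin\mathcal Y$. Both $\psi$ and $\kappa$ are polynomials in $z$, and neither changes when a constant is added to all entries of $z$.

The $\psi(y^l;z)$ are cofactors of the Vandermonde matrix of $s_1,\ldots,s_M$. For distinct $s_l$, the sum $\sum_l\psi(y^l;z)h(s_l)$ is therefore the Vandermonde determinant times the divided difference of $h$ of order $M-1$. By continuity, for all $z$ in a bounded set,

$$\Big|\sum_y\psi(y;z)h(z^{\rm T}y)\Big|\le C\sup|h^{(M-1)}|, \tag{3}$$

with the supremum taken over the smallest interval containing the $s_l$. In particular,

$$\sum_y\psi(y;z)=0,\qquad \sum_y\psi(y;z)\,z^{\rm T}y=0. \tag{4}$$

This explains the exponent in (2). Suppose the $n$ scores in a population are $t+\delta z_i$ with $\delta$ small. On $\mathcal Y$, the probability of $y$ is proportional to $\exp(\beta_1\delta z^{\rm T}y)$. By (3), $\psi(Y;z)$ has mean $O(\delta^{M-1})$ whatever the coefficients are. An error in the scores, however, changes that mean at first order, through $\kappa$. A fraction of order $\delta^{n-1}$ of the populations are clustered this tightly. Balancing $\delta^{M-1}$ against $(K\delta^{n-1})^{-1/2}$ gives (2).

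Functional differencing (Bonhomme, 2012) seeks contrasts with mean exactly zero, and Davezies et al. (2023) obtain such contrasts from determinants of exponentials in a different binary model. Ours is an approximate analogue. Selecting units with nearly tied covariates follows Honoré and Kyriazidou (2000). Our lower bound quantifies the convex hull argument of Chamberlain (2010). Its volume estimate is an elementary real version of the calculation of log canonical thresholds for hyperplane arrangements (Mustață, 2006), and its counting step uses ideas of Erdős (1945) and Odlyzko (1988).

## 3 Estimating Procedure

Let $n\ge4$ and split the populations into two halves. Choose a width $\delta=\delta_K$, and put

$$N=K\delta^{n-1},\qquad \sigma=N^{-1/2},\qquad P=\lceil\sigma^{-1/4}\rceil .$$

**Step 1.** Let $Q_k$ equal $1$ if the first four responses in population $k$ are $(1,1,0,0)$, equal $-1$ if they are $(0,0,1,1)$, and equal $0$ otherwise. Define

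$$\Lambda_k(\alpha,m)=m\{U_{1k}(\alpha)\}+m\{U_{2k}(\alpha)\}-m\{U_{3k}(\alpha)\}-m\{U_{4k}(\alpha)\}.$$

With $\eta=K^{-4/13}$, take a smallest $\eta$-net of $\mathcal A\times\mathcal M$, using the Euclidean norm for $\alpha$ and the supremum norm for $m$. Let $(\widetilde\alpha,\widetilde m)$ maximize $\sum_kQ_k\,{\rm sign}\,\Lambda_k(\alpha,m)$ over the net, summing over the first half.

**Step 2.** In the second half, compute

$$T_{ik}=\widetilde m\{U_{ik}(\widetilde\alpha)\},\qquad W_{ik}=\widetilde m'\{U_{ik}(\widetilde\alpha)\}X_{ik}.$$

Fill the interval $\widetilde m([-1/8,1/8])$ from the left with as many disjoint blocks $[t_p,t_p+\delta)$ as will fit. Select population $k$ if $T_{1k},\ldots,T_{nk}$ all lie in one block $p=p(k)$. In that case let $Z_k$ have entries $Z_{ik}=(T_{ik}-t_p)/\delta$.

Consider the cubic splines on $[0,1]$, with $P$ equal subintervals, that are orthogonal in $L_2[0,1]$ to the affine functions. Let $B(\cdot)$ be the vector formed by an orthonormal basis of this space. Let $\theta$ consist of $d\in\mathbb R^J$ followed by one vector of spline coefficients $\lambda_p$ for each block. Define the matrix $D_k$ by

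$$(D_k\theta)_i=W_{ik}^{\rm T}d+\delta^{-1/2}B(Z_{ik})^{\rm T}\lambda_{p(k)} .$$

**Step 3.** For selected populations put

$$R_k=\psi(Y_k;Z_k),\qquad \Gamma_k=-\delta^{-1}\nabla_z\psi(Y_k;Z_k),\qquad \phi_k=D_k^{\rm T}\kappa(Z_k).$$

For all others set these quantities and $D_k$ to zero. Define

$$\widehat A=N^{-1}\sum_k\phi_k\Gamma_k^{\rm T}D_k,\qquad \widehat\theta=\widehat A^{-1}N^{-1}\sum_k\phi_kR_k .$$

The estimator is $\widehat\alpha=\widetilde\alpha+\widehat d$, where $\widehat d$ is the first block of $\widehat\theta$. If $\widehat A$ is singular, take $\widehat\alpha=\widetilde\alpha$.

Step 3 is a linear instrumental variable regression. The unknown slopes multiply the signal in $R_k$. They enter the conditional mean of $\Gamma_k$ in the same way, so they never have to be estimated. For a unit vector $v\in\mathbb R^J$, let $\bar v$ be $v$ padded with zeros to the length of $\theta$, and define

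$$\widehat s^{\,2}=N^{-2}\sum_k(\bar v^{\rm T}\widehat A^{-1}\phi_k)^2R_k^2 .$$

The next three theorems give the rate, asymptotic normality and optimality.

**Theorem 1** *Assume (C1)–(C3) and $n\ge4$. If $\delta\to0$ and $K\delta^{n+7}\to\infty$, then uniformly over $\mathcal P$,*

$$\widehat\alpha-\alpha=O_p\{(K\delta^{n-1})^{-1/2}+\delta^{M-1}\}.$$

*The choice $\delta=K^{-1/(2M+n-3)}$ satisfies these requirements and gives $\widehat\alpha-\alpha=O_p(r_K)$.*

**Theorem 2** *Under the conditions of Theorem 1, suppose also that $K\delta^{2M+n-3}\to0$. Then, uniformly over $\mathcal P$, $\widehat s$ is of exact order $\sigma$ in probability and $v^{\rm T}(\widehat\alpha-\alpha)/\widehat s\to{\rm Normal}(0,1)$.*

Theorem 2 yields uniformly valid asymptotic confidence intervals whose length exceeds $r_K$ by a factor that may diverge arbitrarily slowly.

**Theorem 3** *Let $n\ge2$. Fix $m\in\mathcal M$, covariate densities satisfying (C1), an interior point $\alpha^0$ of $\mathcal A$ and a unit vector $v$. There is $c>0$ such that, for all large $K$ and every estimator $\check\alpha$,*

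$$\sup\ {\rm pr}\{|v^{\rm T}(\check\alpha-\alpha)|\ge c\,r_K\}\ge1/3 .$$

*The supremum is over $\alpha\in\{\alpha^0,\alpha^0+2cr_Kv\}$ and over laws of the coefficients satisfying (C3).*

## 4 Generalizations

### 4.1 Populations of Two or Three

For $n\le3$ the function $m$ can be ignored. For $n=2$ we use the estimator of Manski (1987) on a grid. That is, we maximize

$$\sum_k(Y_{1k}-Y_{2k})\,{\rm sign}\{U_{1k}(\alpha)-U_{2k}(\alpha)\}$$

over a maximal $K^{-1/3}$-separated subset of $\mathcal A$.

For $n=3$, let $\widetilde\alpha$ be that estimator computed from the first half, and put $\widetilde U_{ik}=U_{ik}(\widetilde\alpha)$ and $\varepsilon=r_K$. Select the populations in the second half for which $w_k=|\widetilde U_{1k}-\widetilde U_{3k}|$ satisfies

$$\varepsilon^{1/4}\le w_k\le\varepsilon^{1/8},\qquad |\widetilde U_{1k}-\widetilde U_{2k}|\le\varepsilon/w_k .$$

Let $I_{ik}$ indicate that individual $i$ is the only case in population $k$. Summing over selected populations, solve the linear equation

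$$\sum_k(X_{1k}-X_{2k})\Big\{I_{1k}-I_{2k}-(I_{1k}-I_{3k})\frac{U_{1k}(\alpha)-U_{2k}(\alpha)}{\widetilde U_{1k}-\widetilde U_{3k}}\Big\}=0. \tag{5}$$

**Theorem 4** *Under (C1)–(C3), for $n=2$ and $n=3$ these estimators have error $O_p(r_K)$, uniformly over $\mathcal P$.*

### 4.2 Multiple Diseases and Categorical Covariates

Suppose each individual has a fixed number $L$ of binary responses, and a covariate $G_{ik}$ with finitely many values. Let the risk of disease $\ell$ be

$$H[\beta_{0k\ell}(G_{ik})+\beta_{1k\ell}(G_{ik})\,m\{U_{ik}(\alpha)\}]. \tag{6}$$

Individuals are independent given the covariates and coefficients, while the diseases of one individual may be dependent in any way. The general model of Ma et al. (2017) has the form (6) when its adjustment covariates are categorical, as they are in their application. Write $\mathbb G_k=(G_{1k},\ldots,G_{nk})$.

**Theorem 5** *In model (6), let $n\ge2$ and assume (C2). Assume (C1) for the density of $(\mathbb X_k,\mathbb G_k)$ with respect to Lebesgue times counting measure, and (C3) for every coefficient pair conditionally on $(\mathbb X_k,\mathbb G_k)$. Then the minimax rate for $\alpha$ is $r_K$. The lower bound holds even if $m$ is known and the diseases are conditionally independent.*

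## 5 Discussion

Under our conditions, calibrating a score separately in every population has a cost that never vanishes at a fixed population size. From four individuals onward, however, the cube-root rate can be beaten by a power of $K$, and the loss in the exponent is of order $n^{3/2}2^{-n}$. The reason is that the relevant count is the number of response patterns with a given number of cases, which grows exponentially in $n$.

Our results concern rates. The constants depend on $n$, Step 1 is a finite but expensive search, and we make no claim about performance at practical sample sizes. We have not treated slopes of unknown sign, continuous adjustment covariates with population-specific coefficients, or the optimal rate for $m$ itself. Faster rates for $\alpha$ may be possible if the law of the coefficients is assumed to vary smoothly with the covariates.

## Appendix

### A.1 Some Conventions and Standard Facts

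Positive constants $c$ and $C$, and the constants in $O(\cdot)$, may change from line to line. They depend only on $n$, $J$ and the constants of Section A.2. Limits are proved along an arbitrary sequence of distributions in $\mathcal P$, which gives uniformity. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and drop $k$ when discussing one population.

We use three standard facts.

1. A bounded subset of $C^4$ on a compact interval has an $\eta$-net, in the supremum norm, with log cardinality $O(\eta^{-1/4})$ (Kolmogorov and Tikhomirov, 1961).
2. Cubic splines with $P$ equal subintervals approximate $f\in C^4[0,1]$ uniformly to within $CP^{-4}\|f^{(4)}\|_\infty$ (de Boor, 2001). Every such spline $g$ satisfies $\|g\|_\infty^2\le CP\|g\|_2^2$, so $|B(z)|^2\le CP$.
3. On an interval of length at least $h$, comparison with cubic Taylor polynomials gives, for $l=0,1$,

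$$\|f^{(l)}\|_\infty\le C\{h^{-l-1/2}\|f\|_2+h^{4-l}\|f^{(4)}\|_\infty\}. \tag{A.1}$$

### A.2 Regularity Conditions

Fix $0<c_0<C_0<\infty$ such that the following class is nonempty.

(C1) The array $\mathbb X_k$ takes values in $[-1,1]^{n(J+1)}$, and has a density there between $c_0$ and $C_0$.

(C2) The weights lie in $\mathcal A=\{\alpha:|\alpha|\le C_0\}$. The function $m$ lies in the class $\mathcal M$ of $C^4$ functions on $[-1-C_0\sqrt J,\,1+C_0\sqrt J]$ with $m'\ge c_0$ and $|m^{(l)}|\le C_0$ for $l=0,\ldots,4$.

(C3) Almost surely, $|\beta_{0k}|\le C_0$, $0\le\beta_{1k}\le C_0$ and $E(\beta_{1k}\mid\mathbb X_k)\ge c_0$.

Put $r_0=\min\{1,1/(8C_0)\}$. For every $\alpha\in\mathcal A$, the joint density of $\{U_i(\alpha),X_i\}_{i\le n}$ is bounded above. It is bounded below on the set where all $|U_i(\alpha)|\le3/4$ and all $|X_i|\le r_0$.

### A.3 Proof of Theorem 1

We first establish three lemmas.

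**Lemma 1** *With probability tending to one, there are numbers $|c_1|\le C$ and $c\le c_2\le C$ such that $e=c_1+c_2m-\widetilde m$ satisfies*

$$|\widetilde\alpha-\alpha|\le CK^{-3/10},\qquad \sup_{|u|\le1/4}|e(u)|\le CK^{-1/4},\qquad \sup_{|u|\le1/4}|e'(u)|\le CK^{-1/5}.$$

Proof of Lemma 1: We begin with a margin argument of the kind in Mammen and Tsybakov (1999). Regard $\Lambda$ as a function on the cube. Write $\Lambda_0$ for its value at the truth and $\Lambda_\vartheta$ for its value at a candidate $\vartheta$. Let $\mathcal D$ be the set where their signs differ, and put $\rho(\vartheta)=\int_{\mathcal D}|\Lambda_0|$.

By the mean value theorem and (C3), $E(Q_k\mid\mathbb X_k)$ equals $\Lambda_0(\mathbb X_k)$ times a factor in $[c,C]$. Hence the loss $\ell_k=Q_k({\rm sign}\,\Lambda_0-{\rm sign}\,\Lambda_\vartheta)$ has mean between $c\rho$ and $C\rho$. Since $\partial\Lambda_0/\partial X_{10}\ge c_0$, the set $\{|\Lambda_0|\le t\}$ has volume at most $Ct$. Thus ${\rm vol}(\mathcal D)\le Ct+\rho/t$ for all $t>0$, and $E\ell_k^2\le C\rho^{1/2}$.

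The net has log cardinality at most $C\eta^{-1/4}=CK\eta^3$. By Bernstein's inequality, with probability tending to one and simultaneously over the net,

$$\Big|K^{-1}\sum_k(\ell_k-E\ell_k)\Big|\le C(\rho^{1/4}\eta^{3/2}+\eta^3).$$

The net point nearest the truth has $\sup|\Lambda_\vartheta-\Lambda_0|\le C\eta$, and so $\rho\le C\eta^2$. The pilot minimizes $\sum_k\ell_k$. Therefore $\rho(\widetilde\alpha,\widetilde m)\le C\eta^2$.

We now convert this into bounds on the parameters. Let $I=m([-1/4,1/4])$. For $t\in I$ and $|a|,|b|<c_0/8$, define $u_1,\ldots,u_4\in[-1/2,1/2]$ by

$$m(u_1)=t+a+b,\quad m(u_2)=t,\quad m(u_3)=t+a,\quad m(u_4)=t+b .$$

At a covariate array with true indices $u_i$ and with $X_i=x_i$, $|x_i|\le r_0$, we have $\Lambda_0=0$. The pilot's $\Lambda$ there equals

$$\lambda=\sum_{i=1}^4\pm\,\widetilde m\{u_i+x_i^{\rm T}(\widetilde\alpha-\alpha)\},$$

with signs $+,+,-,-$. Now vary only $X_{10}$, by at most $1/4$. Both versions of $\Lambda$ have derivative in $[c_0,C_0]$ in this variable. Their signs thus differ on an interval of length at least $c|\lambda|$ with one endpoint at the root of $\Lambda_0$. This interval contributes at least $c\lambda^2$ to the integral of $|\Lambda_0|$. The change of variables has Jacobian bounded above and below, so

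$$\int\lambda^2\,dt\,da\,db\,dx_1\cdots dx_4\le C\eta^2 .$$

As a function of $x_1$, $\lambda$ has derivative at least $c_0|\widetilde\alpha-\alpha|$ in the direction of $\widetilde\alpha-\alpha$. Hence $|\widetilde\alpha-\alpha|\le C\eta$. With $g=\widetilde m\circ m^{-1}$, it follows that

$$F(t,a,b)=g(t+a+b)+g(t)-g(t+a)-g(t+b)$$

has $L_2$ norm at most $C\eta$.

Observe that $g''(t)=(\partial_t-\partial_a)(\partial_t-\partial_b)F$. Multiply by $\chi(a)\chi(b)$, where $\chi$ is a smooth probability density supported in $(-c_0/8,c_0/8)$, and integrate by parts in $a$ and $b$. This gives $g''=F_0''+F_1'+F_2$ on $I$, where each $F_l$ has $L_2$ norm at most $C\eta$. Integrating twice shows that $g$ is within $C\eta$ in $L_2(I)$ of an affine function $c_1+c_2t$ with bounded coefficients.

Apply (A.1) with $h=\eta^{2/9}$. The difference is $O(\eta^{8/9})$ uniformly, and its derivative is $O(\eta^{2/3})$. Since $g'\in[c,C]$, also $c_2\in[c,C]$. Finally, $\eta\le K^{-3/10}$, $\eta^{8/9}\le K^{-1/4}$ and $\eta^{2/3}\le K^{-1/5}$. ∎

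**Lemma 2** *The polynomial $\kappa$ is not identically zero. For all $g\in L_2[0,1]$ orthogonal to the affine functions,*

$$\int_{[0,1]^n}\Big\{\sum_i\kappa_i(z)g(z_i)\Big\}^2dz\ge c\|g\|_2^2 .$$

Proof of Lemma 2: Let $y^*$ have its ones in positions $1,\ldots,n_0$, and let $y^{**}$ have its ones in positions $n_0+1,\ldots,2n_0$. No other pair in $\mathcal Y$ has a difference proportional to $y^*-y^{**}$. Hence, at almost every point of the hyperplane $\mathcal H=\{z:z^{\rm T}y^*=z^{\rm T}y^{**}\}$, this is the only tie among the $s_l$. At such a point $\psi(y^*;z)\neq0$, and $\psi(y;z)=0$ for $y\notin\{y^*,y^{**}\}$. By (4),

$$\kappa(z)=\psi(y^*;z)(y^*-y^{**})\ne0. \tag{A.2}$$

The quadratic form in the lemma is $\langle g,(\omega+\mathcal K)g\rangle$. Here $\mathcal K$ is an integral operator with a polynomial kernel, and $\omega$ is multiplication by the polynomial

$$\omega(t)=\sum_i\int\kappa_i(z)^2\big|_{z_i=t}\,dz_{-i}.$$

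If $\omega(t)=0$, then $\kappa_1$ vanishes on $\{z_1=t\}$, and so everywhere by translation invariance. This contradicts (A.2). Thus $\omega\ge c$ on $[0,1]$. The nonnegative self-adjoint operator $\omega+\mathcal K$ is then a finite-rank perturbation of an invertible operator. It is therefore bounded below on the orthogonal complement of its null space.

An element of the null space equals $-\mathcal Kg/\omega$, so it is continuous, and $\sum_i\kappa_i(z)g(z_i)=0$ throughout the cube. By (A.2) and continuity, on $\mathcal H\cap[0,1]^n$,

$$\sum_{i\le n_0}g(z_i)=\sum_{n_0<i\le2n_0}g(z_i).$$

As $n_0\ge2$, we may take $z_{n_0+1}=z_{n_0+2}=(z_1+z_2)/2$, and $z_{n_0+i}=z_i$ for $3\le i\le n_0$. Then $g(z_1)+g(z_2)=2g\{(z_1+z_2)/2\}$, so $g$ is affine. ∎

From now on we condition on the first half of the data, in the event of Lemma 1. The assumptions on $\delta$ give, for large $K$,

$$K^{-1/4}\le\delta^2,\qquad \sigma=o(\delta^4),\qquad \zeta:=K^{-1/2}\delta^{-1}+\delta^4\sigma=o(\sigma). \tag{A.3}$$

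The last relation uses $K^{-1/2}\delta^{-1}=\sigma\delta^{(n-3)/2}$ and $n\ge4$.

**Lemma 3** *There is $\theta^0$, with first block $\alpha-\widetilde\alpha$, such that in every selected population $\xi_k=R_k-\Gamma_k^{\rm T}D_k\theta^0$ satisfies*

$$\xi_k=R_k+O(\delta),\qquad E(\xi_k\mid\mathbb X_k)=O(\delta^{M-1}+\zeta).$$

*Moreover, $E(\Gamma_k\mid\mathbb X_k)=\mu_k\kappa(Z_k)+O(\delta)$ for a scalar $\mu_k=\mu_k(\mathbb X_k)\in[c,C]$.*

Proof of Lemma 3: Replace $m$ by $c_1+c_2m=\widetilde m+e$, and adjust the coefficients so that the risks are unchanged. Condition (C3) then holds with different constants. Put $d=\alpha-\widetilde\alpha$. By Lemma 1 and Taylor's theorem, the true scores in a selected population are

$$S_i=T_i+W_i^{\rm T}d+e\{\widetilde m^{-1}(T_i)\}+O(K^{-1/2}).$$

On block $p$, the function $u\mapsto e\{\widetilde m^{-1}(t_p+\delta u)\}$, $u\in[0,1]$, is $O(K^{-1/4})$ and has fourth derivative $O(\delta^4)$. Its best uniform spline approximation is thus $O(K^{-1/4})$, with error $O\{\min(\delta^4\sigma,K^{-1/4})\}$. Decompose that spline as $a_p+b_pu+\delta^{-1/2}B(u)^{\rm T}\lambda_p$. Together with $d$, these $\lambda_p$ define $\theta^0$. We have

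$$|a_p|+|b_p|+|D\theta^0|=O(K^{-1/4}),$$

which gives $\xi=R+O(\delta)$ by (A.3).

Put $t'=t_p+a_p$ and $\delta'=\delta+b_p$, and define $z$ by $S_i=t'+\delta'z_i$. The preceding bounds give

$$z-Z=\delta^{-1}D\theta^0+O(\zeta/\delta),\qquad |z-Z|=O(K^{-1/4}/\delta). \tag{A.4}$$

In particular, $|z-Z|^2=O(\zeta/\delta)$.

For $y\in\mathcal Y$, the probability $p_y={\rm pr}(Y=y\mid\mathbb X)$ equals $E\{q(\beta)\exp(\beta_1\delta'z^{\rm T}y)\mid\mathbb X\}$, where

$$q(\beta)=\frac{\exp\{n_0(\beta_0+\beta_1t')\}}{\prod_i\{1+\exp(\beta_0+\beta_1S_i)\}}\in[c,C].$$

Since $\delta'z=\delta Z+O(\delta^2)$,

$$p_y=\bar p+\mu\delta Z^{\rm T}y+O(\delta^2), \tag{A.5}$$

where $\bar p=E\{q(\beta)\mid\mathbb X\}$ and $\mu=E\{\beta_1q(\beta)\mid\mathbb X\}\in[c,C]$.

Define $\Psi(w)=\sum_yp_y\psi(y;w)$ for $w\in\mathbb R^n$. By (3), $\Psi(z)=O(\delta^{M-1})$. By (A.5) and the first identity in (4), the first and second derivatives of $\Psi$ are $O(\delta)$ on bounded sets. Taylor's theorem and (A.4) now give

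$$E(\xi\mid\mathbb X)=\Psi(Z)+\delta^{-1}\nabla\Psi(Z)^{\rm T}D\theta^0=\Psi(z)+O(\zeta)=O(\delta^{M-1}+\zeta).$$

Differentiating the identities in (4) gives $\sum_y\nabla\psi(y;Z)=0$ and $\sum_y\nabla\psi(y;Z)Z^{\rm T}y=-\kappa(Z)$. With (A.5), these yield $E(\Gamma\mid\mathbb X)=-\delta^{-1}\nabla\Psi(Z)=\mu\kappa(Z)+O(\delta)$. ∎

We now prove the theorem. The number of blocks is of exact order $1/\delta$. On the event that a population is selected in block $p$, the density of $(Z,X_1,\ldots,X_n)$ is at most $C\delta^n$. It is at least $c\delta^n$ where $Z\in(0,1)^n$ and all $|X_i|\le r_0$. Consequently, for every $\theta$,

$$\frac1N\sum_k{\rm pr}(k\text{ selected})\le C,\qquad \frac1N\sum_kE|D_k\theta|^2\le C|\theta|^2,\qquad \frac1N\sum_kE(\phi_k^{\rm T}\theta)^2\ge c|\theta|^2. \tag{A.6}$$

For the last bound, restrict to $|X_i|\le r_0$ and replace the density by its lower bound. By symmetry of these balls, the cross terms between different $X_i$, and between the $X_i$ and the spline, integrate to zero. By Lemma 2, block $p$ then contributes at least $c\delta^n(|d|^2+\delta^{-1}|\lambda_p|^2)$ to $E(\phi_k^{\rm T}\theta)^2$. Summing over $p$ and $k$ gives the bound.

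Let $A=E\widehat A$. Lemma 3 and (A.6) imply

$$\|A\|\le C,\qquad \theta^{\rm T}A\theta\ge(c-C\delta)|\theta|^2, \tag{A.7}$$

so $\|A^{-1}\|\le C$ for large $K$. We also have $\|D_k\|^2\le CP/\delta$ and $|\Gamma_k|\le C/\delta$. Bounding the operator norm by the Frobenius norm and using independence,

$$E\|\widehat A-A\|^2\le CN^{-1}P^2\delta^{-4}\le C\sigma^{3/2}\delta^{-4}\to0. \tag{A.8}$$

Thus $\widehat A$ is invertible with probability tending to one, and

$$\widehat\theta-\theta^0=\widehat A^{-1}\Xi,\qquad \Xi=N^{-1}\sum_k\phi_k\xi_k .$$

The $\xi_k$ are bounded. By Lemma 3, (A.6) and the Cauchy–Schwarz inequality,

$$|E\Xi|\le C(\delta^{M-1}+\zeta),\qquad {\rm var}(a^{\rm T}\Xi)\le C\sigma^2|a|^2,\qquad E|\Xi-E\Xi|^2\le C\sigma^2P/\delta,$$

where the middle bound holds for every fixed vector $a$. By (A.3) and (A.8),

$$\|\widehat A^{-1}-A^{-1}\|\,|\Xi-E\Xi|=O_p\{\sigma(\sigma/\delta^4)^{5/8}\}=o_p(\sigma).$$

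For a unit vector $v$, take $a=(A^{-1})^{\rm T}\bar v$. We obtain

$$v^{\rm T}(\widehat\alpha-\alpha)=a^{\rm T}(\Xi-E\Xi)+O_p(\delta^{M-1})+o_p(\sigma). \tag{A.9}$$

The first term is $O_p(\sigma)$, which proves the stated bound.

For $\delta=K^{-1/(2M+n-3)}$ we have $\sigma=\delta^{M-1}=r_K$. Also $K\delta^{n+7}=\delta^{10-2M}\to\infty$, because $M\ge6$. ∎

### A.4 Proof of Theorem 2

Now $\delta^{M-1}=o(\sigma)$, so only the first term of (A.9) matters. Put

$$V=N^{-1}\sum_kE\{(a^{\rm T}\phi_k)^2R_k^2\}.$$

By Lemma 3 and (A.6), ${\rm var}(a^{\rm T}\Xi)=\sigma^2\{V+o(1)\}$ and $V\le C$.

To bound $V$ below, let $a_d$ be the first block of $a$. By (A.7), $v^{\rm T}a_d=a^{\rm T}Aa\ge c|a|^2\ge c$. In a selected population,

$$E(R_k^2\mid\mathbb X_k)\ge c\sum_y\psi(y;Z_k)^2\ge c|\kappa(Z_k)|^2.$$

The symmetry argument used for (A.6) then gives $V\ge c|a_d|^2\int|\kappa|^4\ge c$.

The independent summands of $a^{\rm T}\Xi/\sigma$ are bounded by $C\sigma(P/\delta)^{1/2}\to0$. Hence Lindeberg's theorem gives $a^{\rm T}(\Xi-E\Xi)/(\sigma V^{1/2})\to{\rm Normal}(0,1)$.

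Finally, $N^{-1}\sum_k(a^{\rm T}\phi_k)^2R_k^2$ has mean $V$ and variance $O(\sigma^2P/\delta)=o(1)$. With $\widehat a=(\widehat A^{-1})^{\rm T}\bar v$, (A.8) gives

$$N^{-1}\sum_k\{(\widehat a-a)^{\rm T}\phi_k\}^2=O_p(\sigma^{3/2}\delta^{-4}P/\delta)=O_p\{(\sigma/\delta^4)^{5/4}\}=o_p(1).$$

Therefore $\widehat s^{\,2}=\sigma^2\{V+o_p(1)\}$, and the theorem follows. ∎

### A.5 Proof of Theorem 3

For $y\in\{0,1\}^n$ let $n(y)$ be its number of ones. For $s\in\mathbb R^n$ define

$$\tau_y(s)=\prod_{y'\ne y,\ n(y')=n(y)}|s^{\rm T}(y-y')|,\qquad \tau(s)=\min_y\tau_y(s),$$

where an empty product is one. Throughout, $s$ ranges over $[-C_0,C_0]^n$.

Let $\pi^0$ be the uniform distribution on $\mathbb B=[-C_0,C_0]\times[c_0,C_0]$. The probability of $y$ at scores $s$ is

$$p(y;s,\beta)=\frac{\exp\{\beta_0n(y)+\beta_1s^{\rm T}y\}}{\Delta(s,\beta)},\qquad \Delta(s,\beta)=\prod_i\{1+\exp(\beta_0+\beta_1s_i)\}.$$

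The first lemma shows that a small change in these probabilities can be absorbed by the law of the coefficients unless $\tau(s)$ is small. The second bounds how often that happens.

**Lemma 4** *If $\tau(s)>0$, then for any real numbers $e_y$ there is a function $h$ on $\mathbb B$ such that*

$$\int p(y;s,\beta)h(\beta)\,\pi^0(d\beta)=e_y\ \text{ for all }y,\qquad \|h\|_\infty\le C\max_y|e_y|/\tau(s).$$

*It can be chosen continuous in $s$, $\beta$ and the $e_y$.*

Proof of Lemma 4: Let $\chi$ be a smooth probability density supported in the interior of an interval, and put $\widehat\chi(t)=\int e^{bt}\chi(b)\,db$. For distinct bounded nodes $t_a$, define

$$w_l(b)=\Big\{\widehat\chi(t_l)\prod_{a\ne l}(t_l-t_a)\Big\}^{-1}\prod_{a\ne l}\Big(-\frac{d}{db}-t_a\Big)\chi(b).$$

Integration by parts shows that $\int e^{bt_a}w_l(b)\,db$ is one if $a=l$ and zero otherwise. Also $\|w_l\|_\infty\le C/\prod_{a\ne l}|t_l-t_a|$.

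Apply this on $[-C_0,C_0]$ with nodes $0,\ldots,n$, obtaining functions $u_0,\ldots,u_n$. For each $j$, apply it on $[c_0,C_0]$ with nodes $\{s^{\rm T}y:n(y)=j\}$, obtaining functions $w_y$ with $\|w_y\|_\infty\le C/\tau_y(s)$. Then

$$h(\beta)={\rm vol}(\mathbb B)\,\Delta(s,\beta)\sum_ye_y\,u_{n(y)}(\beta_0)\,w_y(\beta_1)$$

has the required properties. ∎

**Lemma 5** *For small $\varepsilon$, the set $\{s:\tau(s)\le\varepsilon\}$ has volume at most $C\varepsilon$ if $n=2$, at most $C\varepsilon\log(1/\varepsilon)$ if $n=3$, and at most $C\varepsilon^\gamma$ if $n\ge4$, where $\gamma=(n-1)/(M-1)$.*

Proof of Lemma 5: It suffices to treat one $y$ with $1\le n(y)\le n-1$. For $n=2$, $\tau_y=|s_1-s_2|$. For $n=3$, $\tau_y=|s_1-s_2||s_1-s_3|$ up to a permutation. These two bounds follow by direct integration.

Let $n\ge4$. The vectors $y-y'$ appearing in $\tau_y$ number at most $M-1$, and they span the $(n-1)$-dimensional space of contrasts. We claim that there is $\varrho<1/\gamma$ such that

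$$\text{a subspace of dimension }q\le n-2\text{ contains at most }\varrho q\text{ of these vectors.} \tag{A.10}$$

A subspace of dimension $q$ projects injectively onto some set of $q$ coordinates. If $y-y'$ lies in it, then $y'$ is determined by those coordinates. Since $n(y')=n(y)$, their sum lies in a fixed set of $n-q+1$ consecutive integers. The number of such $y'$, including $y$ itself, is therefore at most $\nu_q$, the sum of the $n-q+1$ largest coefficients $\binom ql$. Here $\binom ql=0$ for $l$ outside $0,\ldots,q$. Note that $\nu_{n-1}=M$.

For $q\le n-2$, the sum $\nu_q$ runs over a central window of at least three consecutive coefficients, whose two end terms are its smallest. Adding adjacent terms and using Pascal's rule gives $n-q$ coefficients of order $q+1$. Their total is $2\nu_q$ minus the two end terms. Hence $\nu_{q+1}\ge4\nu_q/3$. For $3\le q\le n-2$ this implies

$$\frac{\nu_{q+1}-1}{q+1}>\frac{\nu_q-1}{q},$$

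and therefore $(\nu_q-1)/q<(M-1)/(n-1)$. For $q=1,2$ we have $(\nu_q-1)/q\le3/2$, while $M\ge\binom n2$ gives $(M-1)/(n-1)\ge5/3$. This proves (A.10).

Rescale $s$ so that all $|s^{\rm T}(y-y')|\le1$, and ignore the null set where one of them vanishes. Choose $n-1$ of the vectors greedily: at each stage, take one that minimizes $|s^{\rm T}(y-y')|$ among those outside the span of the earlier choices. Let $t_1,\ldots,t_{n-1}$ be the corresponding values of $s^{\rm T}(y-y')$, so that $|t_1|\le\cdots\le|t_{n-1}|\le1$.

Let $N_q$ count the vectors in the span of the first $q$ choices, with $N_0=0$. A vector that first enters the span at stage $q$ contributes a factor of at least $|t_q|$ to $\tau_y$. By (A.10) and $N_{n-1}\le M-1$,

$$\tau_y\ge\prod_{q=1}^{n-1}|t_q|^{N_q-N_{q-1}}=|t_{n-1}|^{N_{n-1}}\prod_{q=1}^{n-2}\Big|\frac{t_q}{t_{q+1}}\Big|^{N_q}\ge|t_{n-1}|^{M-1}\prod_{q=1}^{n-2}\Big|\frac{t_q}{t_{n-1}}\Big|^{\varrho}.$$

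There are finitely many possible ordered choices, and for each of them $(t_1,\ldots,t_{n-1},\sum_is_i)$ is a linear coordinate system. Substitute $\omega_q=t_q/t_{n-1}\in[-1,1]$ for $q\le n-2$. The Jacobian is $|t_{n-1}|^{n-2}$. Integrating first over $t_{n-1}$ bounds the volume by

$$C\int_{[-1,1]^{n-2}}\Big(\varepsilon\prod_q|\omega_q|^{-\varrho}\Big)^{\gamma}d\omega .$$

This is at most $C\varepsilon^\gamma$, because $\varrho\gamma<1$. ∎

To prove the theorem, put $\alpha^1=\alpha^0+\varepsilon v$. Let $S^0$ and $S^1$ be the score vectors of one population under $\alpha^0$ and $\alpha^1$. Then $|S^0-S^1|\le C\varepsilon$. By (C1) and $m'\ge c_0$, the vector $S^1$ has a bounded density. Define

$$q_y(s)=\int p(y;s,\beta)\,\pi^0(d\beta),\qquad e_y=q_y(S^0)-q_y(S^1).$$

Then $q_y\ge c$, $|e_y|\le C\varepsilon$ and $\sum_ye_y=0$.

Under $\alpha^0$, draw $\beta$ from $\pi^0$ independently of the covariates. Under $\alpha^1$, let the conditional law of $\beta$ depend on the covariates as follows, for a large constant $C_1$.

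- If $\tau(S^1)\ge C_1\varepsilon$, use $(1+h)\pi^0$, with $h$ from Lemma 4 at $s=S^1$. For $C_1$ large, $\|h\|_\infty\le1/2$. Summing the equations of Lemma 4 over $y$ gives $\int h\,d\pi^0=0$, so this is a probability distribution. The conditional law of $Y$ is then exactly the same under the two hypotheses.
- If $\tau(S^1)<C_1\varepsilon$, use $\pi^0$. The conditional Kullback–Leibler divergence is then at most $\sum_ye_y^2/q_y(S^1)\le C\varepsilon^2$.

Both hypotheses satisfy (C3). The divergence between the laws of the full sample is at most

$$C\varepsilon^2\sum_k{\rm pr}\{\tau(S_k^1)<C_1\varepsilon\}.$$

By Lemma 5 this is at most $CK\varepsilon^3$ for $n=2$, $CK\varepsilon^3\log(1/\varepsilon)$ for $n=3$, and $CK\varepsilon^{2+\gamma}$ for $n\ge4$. In the last case $1/(2+\gamma)=(M-1)/(2M+n-3)$.

Take $\varepsilon=2cr_K$ with $c$ small enough that the divergence is at most $2/9$ for all large $K$. By Pinsker's inequality, the total variation distance is at most $1/3$. Every test between the two hypotheses therefore has an error probability of at least $1/3$ under one of them. Applying this to the test that picks the hypothesis whose value of $v^{\rm T}\alpha$ is nearer to $v^{\rm T}\check\alpha$ proves the theorem. ∎

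### A.6 Proof of Theorem 4

*The case $n=2$.* Put $\Lambda_0=U_1(\alpha)-U_2(\alpha)$. The conditional mean of $Y_1-Y_2$ is $\Lambda_0$ times a factor in $[c,C]$. Consider a candidate at distance $x$ from $\alpha$. Its sign differs from that of $\Lambda_0$ on a set of volume at most $Cx$. Varying $X_{10}$ around the root of $\Lambda_0$, as in Lemma 1, shows that the integral of $|\Lambda_0|$ over this set lies between $cx^2$ and $Cx^2$.

Let $\eta=K^{-1/3}$, and compare the grid point nearest $\alpha$ with a grid point at distance $x\ge C_1\eta$, where $C_1$ is large. Each term in the difference of their criteria is bounded, has mean at least $cx^2$, and has second moment at most $Cx$. By Bernstein's inequality, the farther point does at least as well with probability at most $\exp\{-c(x/\eta)^3\}$. There are at most $C(x/\eta)^J$ grid points within distance $x$. Summing over dyadic shells shows that the probability of an error exceeding $C_1\eta$ tends to zero as $C_1\to\infty$, uniformly in $K$.

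*The case $n=3$.* By the first case, $|\widetilde\alpha-\alpha|\le\varepsilon^{7/8}$ with probability tending to one. Condition on the first half, in this event. Each population is selected with probability of exact order

$$\int_{\varepsilon^{1/4}}^{\varepsilon^{1/8}}(\varepsilon/w)\,dw\asymp\varepsilon\log(1/\varepsilon).$$

The expected number $N$ selected is thus of exact order $\varepsilon^{-2}$. In a selected population, with $U_i=U_i(\alpha)$,

$$|U_1-U_2|\le C\varepsilon/w\le Cw,\qquad \frac{U_1-U_3}{\widetilde U_1-\widetilde U_3}=1+O(w).$$

We have $E(I_i\mid\mathbb X)=\Phi(U_i)$, where

$$\Phi(u)=E\big[\exp\{\beta_0+\beta_1m(u)\}/\Delta(S,\beta)\mid\mathbb X\big]$$

and $S$ is the vector of true scores. Here $\Phi'\in[c,C]$ and $|\Phi''|\le C$. Write $\Phi[\cdot,\cdot]$ for the first divided difference. At the true $\alpha$, the expression in braces in (5) is bounded, and its conditional mean is

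$$(U_1-U_2)\big(\Phi[U_1,U_2]-\Phi[U_1,U_3]\{1+O(w)\}\big)=O(\varepsilon/w)\,O(w)=O(\varepsilon).$$

So the left side of (5), divided by $N$, is $O_p(N^{-1/2}+\varepsilon)=O_p(\varepsilon)$ at the truth.

Its derivative in $\alpha$ is the negative of

$$N^{-1}\sum_k(X_{1k}-X_{2k})(X_{1k}-X_{2k})^{\rm T}\frac{I_{1k}-I_{3k}}{\widetilde U_{1k}-\widetilde U_{3k}} .$$

The last factor has conditional mean in $[c,C]$. By the lower bound on the covariate density, the mean of this matrix has eigenvalues bounded away from zero. Its entries have variance $O(N^{-1}\varepsilon^{-1/2})=o(1)$. Since (5) is linear, its solution has error $O_p(\varepsilon)$. ∎

### A.7 Proof of Theorem 5

For the upper bound, use only the first disease. Set to zero the contribution of every population whose $n$ members are not all in the first category. The remaining populations follow (1), and on this event the density of $\mathbb X_k$ lies between $c_0$ and $C_0$. The proofs of Theorems 1 and 4 use only those bounds, so they apply unchanged.

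For the lower bound, let the coefficients be the same in all categories. Draw them independently across diseases from the conditional laws constructed in Section A.5, and let the diseases be conditionally independent. The Kullback–Leibler divergence is then $L$ times the one bounded there, which changes only the constant. ∎
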